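# When Short Datasets Don't Add Up: Limits of Efficient Learning under Multi-Domain Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-domain Massart model of Garg et al. (2021), many sources share one classifier, and each source has its own distribution of instances and its own unknown rate of label noise. Halfspaces can be learned efficiently in this model when every dataset is large enough to solve its own task. With one example per source, statistical query learners of polynomial complexity cannot beat the noise bound $\eta$. How many examples per source are needed has remained open.

In this paper, we show that polynomially many are needed. With $d^{o(1)}$ examples per source in dimension $d$, no statistical query learner of polynomial complexity beats $\eta$, even if almost all sources are noiseless and each query inspects a whole dataset. An inverse-polynomial margin changes the answer. There, we find the best efficiently attainable disagreement with the target for every fixed sample size $n$. It equals $\min\{T_n(\sqrt{(1-\eta)/\eta})^{-2},1/2\}$, where $T_n$ is the Chebyshev polynomial.

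## 1 Introduction

Training sets are often assembled from many small contributions, such as those of annotators, clinics or devices. The contributors may agree on the correct labeling while differing in the instances they see and in how often they err. The learner usually knows which examples came from the same contributor, but not how reliable that contributor is.

We study the computational value of this grouping. Suppose that all sources share a halfspace, and that each flips labels at its own rate of at most $\eta<1/2$. Statistically, the grouping is unnecessary: the pooled data satisfy Massart's noise condition, so empirical risk minimization succeeds. However, known efficient algorithms for the pooled data only guarantee error close to $\eta$, however small the optimal error is. Garg et al. (2021) showed that grouping removes this obstacle. Their algorithm first learns each source separately, so it needs datasets of size polynomial in the dimension. This leaves open whether short datasets, none of which determines the classifier, can be combined efficiently.

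We settle this question in the statistical query model. It is a computational analogue of a question answered by Hanneke and Xu (2026). They extended a statistical impossibility theorem for multitask learning to arbitrarily large datasets by mixing two types of sources that a single dataset cannot distinguish. We construct two such types, one noiseless and one of noise rate $\eta$. The result is that $d^{o(1)}$ examples per source give no better guarantee than one example. We then show that a margin restores the value of short datasets, and we determine that value exactly.

### 1.1 Related Works

Blum et al. (1998) learned halfspaces in polynomial time under a single noise rate. Under Massart noise, Diakonikolas et al. (2019) achieved error $\eta+\epsilon$. Chen et al. (2020) and Chandrasekaran et al. (2024) gave proper and faster learners. Statistical query lower bounds were proved by Chen et al. (2020) and Diakonikolas and Kane (2022), and Nasser and Tiegel (2022) obtained the sharp threshold $\eta$. Diakonikolas et al. (2022) ruled out error below a constant multiple of $\eta$ under a lattice assumption. All of these concern ungrouped examples. Queries on several examples can be exponentially more powerful than queries on one (Feldman and Ghazi, 2017), so these lower bounds do not transfer to our setting. Statistical limits of learning from several noisy sources are studied by Hanneke and Kpotufe (2022), Hanneke and Xu (2026) and Hanashiro et al. (2026). The closest work to ours is Garg et al. (2021). We know of no earlier result for sample sizes between one and theirs.

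### 1.2 Organization

Section 2 defines the model, and Section 3 compares our results with earlier ones. Section 4 solves the margin case. Section 5 gives the impossibility theorem for general halfspaces, and Section 6 lists remaining questions. The appendices contain the proofs.

## 2 Preliminaries

Labels lie in $\{\pm1\}$, and $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for $w,x\in\mathbb R^d$, with $\operatorname{sign}0=1$. We fix $\eta\in(0,1/2)$ and write $\beta=1-2\eta$.

**Definition 2.1 (Multi-domain Massart noise).** A *source* is a pair $(P,a)$, where $P$ is a distribution on $\mathbb R^d$ and $a\in[\beta,1]$. A *problem* $\Pi$ consists of a halfspace $h^*$ and a distribution over sources. A *dataset* $Z=((x_i,y_i))_{i\le n}$ is generated as follows. Draw a source, draw $x_1,\dots,x_n$ independently from $P$, and flip each label $h^*(x_i)$ independently with probability $(1-a)/2$.

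The learner receives $N$ independent datasets. For a fresh dataset, we define
$$\mathrm{er}_\Pi(h)=\mathbb P(h(x_1)\ne y_1),\qquad \mathrm{dis}_\Pi(h)=\mathbb P(h(x_1)\ne h^*(x_1)).$$
The excess risk $\mathrm{er}_\Pi(h)-\mathrm{er}_\Pi(h^*)$ lies between $\beta\,\mathrm{dis}_\Pi(h)$ and $\mathrm{dis}_\Pi(h)$.

**Definition 2.2 (Margin).** A problem has *margin* $\gamma$ if $h^*=h_{u^*}$ for a unit vector $u^*$, and almost surely $\|x\|\le1$ and $|\langle u^*,x\rangle|\ge\gamma$.

Our lower bounds use the model of Kearns (1998), with a whole dataset as the unit of observation.

**Definition 2.3 (Statistical queries).** A *query* is a function $\phi$ from datasets to $[-1,1]$, and $\Pi[\phi]$ denotes its expectation. An *SQ learner of complexity $M$* adaptively makes at most $M$ queries. Any answer within $1/M$ of $\Pi[\phi]$ is valid. The learner may be randomized and may output any classifier.

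A query may perform unlimited computation. For example, it may run empirical risk minimization on the dataset in order to estimate the source's noise rate.

## 3 Main Results

Both of our lower bounds use the following standard lemma.

**Lemma 3.1.** *Let $s$ be a random index of problems $\Pi_s$. Suppose that a distribution $\Pi_0$ on datasets satisfies $\mathbb E_s|\Pi_s[\phi]-\Pi_0[\phi]|\le\Delta$ for every query $\phi$. Then, for every SQ learner of complexity $M$, there are valid answers and a random classifier $h_0$, independent of $s$, such that the learner outputs $h_0$ with probability at least $1-M^2\Delta$.*

### 3.1 Background

Garg et al. (2021) learn a classifier within each source and use it to clean a held-out example. They then learn from the cleaned examples. Combined with Blum et al. (1998), this gives excess risk $\epsilon$ in polynomial time, provided that $n$ exceeds a polynomial in $d$, $1/\epsilon$, $1/\beta$ and the bit length of the examples. At the other end, Nasser and Tiegel (2022) show that for $n=1$, beating error $\eta$ takes superpolynomial SQ complexity.

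One could try to extend the latter result by making each hard instance its own source. But $n$ independent labels of one instance reveal its true label except with exponentially small probability. This approach cannot keep the error near $\eta$.

Hanneke and Xu (2026) met a similar obstacle in the lower bound of Hanneke and Kpotufe (2022), whose good sources become recognizable in a long dataset. They replaced them by "fair" sources that resemble the noisy ones, drew the type of each source at random, and compared the resulting mixtures of whole datasets.

### 3.2 Our New Setting

Our construction resembles theirs, with a different way of concealing the type. Hanneke and Xu make informative instances rare and very noisy in both types of sources. Our two types look as follows.

- **Fair source:** labels are noiseless, and a fraction $\eta$ of the instances are negative.
- **Noisy source:** all instances are positive, and labels are flipped at rate $\eta$.

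In a fair source, the label is determined by a tiny offset from a hyperplane that depends on the source. A short dataset cannot locate this hyperplane, so the labels look like noise. Each instance also carries an encoding of its source's hyperplane. The shared halfspace can decode it for most sources, and the few sources where decoding fails are the noisy ones.

The table summarizes our results for fixed $\eta$. Here $\lambda>1$ is an explicit function of $\eta$.

| Halfspaces | Examples per source for small excess risk $\epsilon$ | With fewer examples |
|---|---|---|
| Inverse-polynomial margin | $\log_\lambda(1/\epsilon)+O_\eta(1)$ | Exact threshold for each $n$ (Theorems 4.3 and 4.4) |
| General, $\epsilon$ constant | $d^{\Theta(1)}$, with the upper bound due to Garg et al. | Error $\eta-o(1)$ when $n=d^{o(1)}$ (Theorem 5.1) |

## 4 The Margin Case

Let $T_n$ be the Chebyshev polynomial of the first kind, and define
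$$\epsilon_n=T_n\!\left(\sqrt{\frac{1-\eta}{\eta}}\right)^{-2},\qquad \lambda=\frac{\big(\sqrt{1-\eta}+\sqrt{1-2\eta}\big)^2}{\eta}.$$
The identity $T_n(\cosh t)=\cosh nt$ gives $\lambda^{-n}\le\epsilon_n\le4\lambda^{-n}$.

Our algorithm combines two updates. If the current classifier is right on some instances of a dataset and wrong on others, differences within the dataset point towards the target, whatever the noise rate. If it is right on all of them or wrong on all of them, the differences make no progress. We then use a score that separates these two cases in expectation.

**Definition 4.1 (Score).** Let $\epsilon\in(0,1]$ and $B\ge1$. A function $\Phi:\{\pm1\}^n\to[-B,B]$ is an *$(\epsilon,B)$-score* if, for independent signs $\xi_1,\dots,\xi_n$ of common mean $a$,
$$-\epsilon\le\mathbb E\Phi(\xi)\le0\ \text{ when }a\in[\beta,1],\qquad \mathbb E\Phi(\xi)\ge1-\epsilon\ \text{ when }a\in[-1,-\beta].$$

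**Lemma 4.2.** *Let $\omega(a)=(1-\eta-a)/\eta$, and let $r_1,\dots,r_n$ be the roots of $T_n$. Then*
$$\Phi(\xi)=\frac{\epsilon_n}{2}\Big(2^{n-1}\prod_{i=1}^n\big(\omega(\xi_i)-r_i\big)-1\Big)$$
*is an $(\epsilon_n,8^n)$-score. Also, $\mathbf 1\{\sum_i\xi_i\le0\}-e^{-n\beta^2/2}$ is a $(2e^{-n\beta^2/2},1)$-score whenever $2e^{-n\beta^2/2}\le1$.*

> **Algorithm 1: Within-Source Perceptron**
>
> **Input:** datasets $Z_1,\dots,Z_N$, margin $\gamma$, an $(\epsilon,B)$-score $\Phi$.
>
> 1. Set $R=2/(\beta\gamma)$, $\Gamma=4nBR^2$ and $w_1=0$.
> 2. For $t=1,\dots,N$, write $Z_t=((x_i,y_i))_{i\le n}$ and do the following.
>    - If $|\langle w_t,x_i\rangle|\le1$ for some $i$, set $G_t=y_ix_i$ for the first such $i$.
>    - Otherwise, set $\xi_i=y_ih_{w_t}(x_i)$, $\psi_i=x_i/\langle w_t,x_i\rangle$, and
>    $$G_t=BR^2\sum_{i=2}^n(\xi_1-\xi_i)(\psi_1-\psi_i)-\Phi(\xi)\psi_1.$$
>    - Let $w_{t+1}$ be the projection of $w_t+\frac{R}{\Gamma\sqrt N}G_t$ onto the ball of radius $R$.
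>
> **Output:** $\hat h=h_{w_t}$ for a uniformly random $t\in[N]$.

Reweighting by the inverse margin is borrowed from Massart learners (Chen et al., 2020; Chandrasekaran et al., 2024). Differencing within a group to remove a nuisance parameter is familiar from panel data (Manski, 1987).

**Theorem 4.3 (Upper bound of Algorithm 1).** *On every problem with margin $\gamma$,*
$$\mathbb E\,\mathrm{dis}_\Pi(\hat h)\le\epsilon+\frac{32\,nB}{(\beta\gamma)^3\sqrt N}.$$
*Moreover, expected disagreement $\epsilon+\delta$ is attained by an SQ learner of complexity polynomial in $d,n,B,1/\beta,1/\gamma$ and $1/\delta$.*

With the first score of Lemma 4.2, the disagreement approaches $\epsilon_n$ in polynomial time for every fixed $n$. A random constant classifier attains $1/2$. The next theorem shows that the better of these two guarantees is optimal.

**Theorem 4.4.** *Fix $n\ge1$, $\eta\in(0,1/2)$, $\delta>0$ and $C\ge1$. For all sufficiently large $d$ and every SQ learner of complexity $d^C$, there are a problem with margin $1/d$ and valid answers for which*
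$$\mathbb E\,\mathrm{dis}_\Pi(\hat h)\ge\min\{\epsilon_n,1/2\}-\delta.$$

Thus, for a fixed small $\epsilon$, the least sample size that permits disagreement or excess risk $\epsilon$ is $\log_\lambda(1/\epsilon)+O_\eta(1)$. It does not depend on the dimension. At that size $8^n$ is polynomial in $1/\epsilon$, so Algorithm 1 is fully polynomial for fixed $\eta$. The second score uses $O(\beta^{-2}\log(1/\epsilon))$ examples per source and is also polynomial in $1/\beta$.

The hard sources in Theorem 4.4 are point masses. Hence the same threshold governs ordinary Massart learning with $n$ independent labels per instance. For $\eta=1/4$ and $n=1,2,3$, it equals $1/3$, $1/25$ and $1/243$. By comparison, a majority of three such labels can be wrong with probability $5/32$.

## 5 Impossibility of Efficient Learning

We now drop the margin assumption.

### 5.1 Formalization

Let $m,r,K,Q$ be positive integers. A problem is indexed by a *key* $s=(s_1,\dots,s_K)\in(\{0,1\}^m)^K$. A source is indexed by a uniformly random *tag* $v=(v_1,\dots,v_K)$ from the same set. Define
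$$t_j=\langle s_j,v_j\rangle\in\mathbb Z,\qquad b_j=t_j\bmod2,\qquad I_j=\{t\in\mathbb Z:\ |t-\|s_j\|_1/2|\le r\},$$
and write $b=b(s,v)\in\{0,1\}^K$.

An instance of this source is a triple $(v,g,g_0)$. The coordinates of $g\in\mathbb Z^K$ are independent, and each is a sum of two independent uniform elements of $\{0,\dots,Q-1\}$. The last entry is
$$g_0=\langle b,g\rangle+u,\qquad \mathbb P(u=0)=\eta,\quad\mathbb P(u=1)=1-\eta,$$
with $u$ independent of $g$. The tag is common to the dataset, while $g$ and $u$ are drawn afresh for each instance.

- **Fair source:** $t_j\in I_j$ for all $j$. The true label is $2u-1$, and there is no noise.
- **Noisy source:** $t_j\notin I_j$ for some $j$. The true label is $+1$, and the noise rate is $\eta$.

These true labels come from one halfspace. Let $p_j$ be a polynomial of degree at most $2r$ that equals $t\bmod2$ on $I_j$, and let
$$F_s(v,g,g_0)=g_0-\frac12-\sum_{j=1}^Kg_j\,p_j(t_j)+H\sum_{j=1}^K\prod_{i\in I_j}(t_j-i)^2.$$
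On a fair source, $F_s=u-1/2$. On a noisy source, the last sum is at least $1$. There are finitely many instances, so $F_s>0$ on all noisy sources once $H$ is large enough.

The function $F_s$ is linear in the features
$$g_0,\qquad \prod_{i\in I}v_{j,i},\qquad g_j\prod_{i\in I}v_{j,i}\qquad (j\in[K],\ I\subseteq[m],\ |I|\le4r+2).\tag{1}$$
These features do not depend on $s$. We take them as the instance $x$ and call the resulting problem $\Pi_s$.

Interpolating parity on its likely range is a known device. Daniely (2016) used it for the hardness of learning halfspaces, and Alman and Williams (2017) used it to bound probabilistic rank.

### 5.2 A Computational No-free-lunch Theorem

A learner that is told which sources are fair can discard the others and fit a halfspace by linear programming. Our main theorem shows that a short dataset cannot replace this information.

**Theorem 5.1 (Short datasets do not help).** *For every $C\ge2$, there is $c=\Omega(1/(C\log^2C))$ such that the following holds for all sufficiently large $d$, all $n\le d^c$ and all $\eta\in(0,1/2)$. For every SQ learner of complexity $d^C$, there are a problem $\Pi$ on $\mathbb R^d$ and valid answers for which*
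$$\mathbb E\,\mathrm{er}_\Pi(\hat h)\ge\eta-d^{-C}.$$
*In this problem, all but a $d^{-c}$ fraction of the sources are noiseless, so $\mathrm{er}_\Pi(h^*)\le d^{-c}$. The coordinates of the instances are integers with $O(C\log d)$ bits.*

In particular, if $n=d^{o(1)}$, beating $\eta$ by an inverse polynomial takes superpolynomial complexity.

**Notations.** For $b\in\{0,1\}^K$, let $A_b$ be the law of $n$ independent copies of $(g,\langle b,g\rangle+u,2u-1)$. Let $A'_b$ be the law of $n$ independent copies of $(g,\langle b,g\rangle+u',2u-1)$, where $u'$ is an independent copy of $u$. Apart from the tag, these are the laws of a fair dataset and a noisy dataset.

The proof has two parts. First, a query that does not know $b$ cannot distinguish the two types.

**Lemma 5.2.** *Let $b$ be uniform on $\{0,1\}^K$, and let $W=2KQ$. Every function $\phi$ with $|\phi|\le1$ satisfies*
$$\mathbb E_b\big|A_b[\phi]-A'_b[\phi]\big|\le n\Big(\sqrt{2W^n2^{-K}}+2\sqrt{K/Q}\Big).$$

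Second, a query cannot detect the dependence of $b$ on the tag. This uses a separate key for each coordinate of $b$.

**Lemma 5.3.** *Let $s,v,b$ be independent and uniform. Every function $\psi$ with $|\psi|\le1$ satisfies*
$$\mathbb E_s\big|\mathbb E_v\psi(v,b(s,v))-\mathbb E_{v,b}\psi(v,b)\big|\le K2^{-m/2}.$$

Together, the lemmas let us answer queries as though the labels were independent of the instances.

### 5.3 Pooling Already Attains the Limit

The first examples of the datasets form an i.i.d. sample in which every instance is mislabeled with probability at most $\eta$. On such a sample, the algorithm of Diakonikolas et al. (2019) attains error $\eta+\epsilon$ with probability at least $2/3$. Its running time is polynomial in $d$, $1/\epsilon$ and the bit length. By Theorem 5.1, when $n=d^{o(1)}$, no SQ learner of polynomial complexity improves on this guarantee, which ignores the grouping entirely.

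## 6 Discussion and Future Research

For general halfspaces, the polynomial dataset size required by Garg et al. (2021) is necessary for SQ learners. With a margin, the efficiently attainable excess risk instead falls geometrically in the dataset size, at the exact rate $1/\lambda$. Two questions remain.

**The Exponent.** The constant $c$ in Theorem 5.1 decreases as $C$ grows. We have not determined the best trade-off between them.

> **Question.** For every fixed $c>0$, do $d^c$ examples per source permit arbitrarily small constant excess risk in polynomial time, with an exponent depending on $c$?

**Beyond Statistical Queries.** Our lower bounds are unconditional, but they do not cover all polynomial-time algorithms. A cryptographic reduction based on our construction would have to generate noisy datasets without knowing which tags are noisy.

## A Missing proofs from Section 3

**Proof of Lemma 3.1.** Let $h_0$ be the output when every query $\phi$ is answered by $\Pi_0[\phi]$. The queries of this run and its output depend only on the learner's randomness.

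On $\Pi_s$, answer $\Pi_0[\phi]$ whenever this is valid, and answer $\Pi_s[\phi]$ otherwise. By Markov's inequality, each answer of the reference run is invalid with probability at most $M\Delta$ over $s$. By a union bound, the two runs coincide with probability at least $1-M^2\Delta$. ∎

## B Missing proofs from Section 4

The map $\omega$ is affine and decreasing, with $\omega(\beta)=1$ and $\omega(1)=-1$. For $z=\sqrt{(1-\eta)/\eta}>1$, we have $\omega(-\beta)=2z^2-1$. Since $T_n\circ T_2=T_2\circ T_n$,
$$T_n(\omega(-\beta))=2T_n(z)^2-1=\frac2{\epsilon_n}-1.\tag{2}$$

**Proof of Lemma 4.2.** By independence,
$$\mathbb E\Phi(\xi)=\frac{\epsilon_n}2\big(T_n(\omega(a))-1\big).$$
For $a\in[\beta,1]$, this lies in $[-\epsilon_n,0]$. For $a\le-\beta$, it is at least $1-\epsilon_n$, by (2) and the monotonicity of $T_n$ on $[1,\infty)$.

Next, $|\omega(\pm1)-r_i|\le2/\eta$. Also $T_n(z)\ge z^n$, so $\epsilon_n\le(2\eta)^n$. Hence $|\Phi|\le8^n/4+1/2\le8^n$.

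For the second score, Hoeffding's inequality shows that $\mathbb P(\sum_i\xi_i\le0)$ is at most $e^{-n\beta^2/2}$ when $a\ge\beta$, and at least $1-e^{-n\beta^2/2}$ when $a\le-\beta$. ∎

**Proof of Theorem 4.3.** Let $w^*=Ru^*$, so that $2/\beta\le h^*(x)\langle w^*,x\rangle\le R$. Fix $w$ with $\|w\|\le R$, and let $G$ be the update computed at $w$. Condition on the source $(P,a)$ and on $x_1,\dots,x_n$. The labels are then independent with means $ah^*(x_i)$. We claim that
$$\mathbb E\langle w^*-w,G\rangle\ge\mathbf 1\{h_w(x_1)\ne h^*(x_1)\}-\epsilon.\tag{3}$$

If $|\langle w,x_i\rangle|\le1$ for some $i$, the left side is at least $a(2/\beta-1)\ge1$.

Otherwise, let $c_i=h^*(x_i)h_w(x_i)$. Then
$$\mathbb E\xi_i=ac_i,\qquad\langle w,\psi_i\rangle=1,\qquad\langle w^*,\psi_i\rangle=c_i\kappa_i\quad\text{for some }\kappa_i\in\Big[\frac2{\beta R},R\Big].$$
Therefore
$$\mathbb E\langle w^*-w,G\rangle=2aBR^2\sum_{i:\,c_i\ne c_1}(\kappa_1+\kappa_i)+(1-c_1\kappa_1)\,\mathbb E\Phi(\xi).$$
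There are three cases.

- If all $c_i=1$, this equals $(1-\kappa_1)\mathbb E\Phi$. Since $-\epsilon\le\mathbb E\Phi\le0$, it is at least $-\epsilon$.
- If all $c_i=-1$, it equals $(1+\kappa_1)\mathbb E\Phi\ge1-\epsilon$.
- If the $c_i$ are not all equal, it is at least $8BR-(1+R)B\ge1$.

This proves (3).

Since $\|\psi_i\|\le1$, we always have $\|G_t\|\le4(n-1)BR^2+B\le\Gamma$. We now use the usual gradient argument (Zinkevich, 2003). With step size $\rho=R/(\Gamma\sqrt N)$,
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\rho\langle w^*-w_t,G_t\rangle+\rho^2\Gamma^2.$$
Summing over $t$ gives $\sum_t\langle w^*-w_t,G_t\rangle\le R\Gamma\sqrt N$. As $Z_t$ is independent of $w_t$, (3) yields
$$\mathbb E\,\mathrm{dis}_\Pi(\hat h)\le\epsilon+R\Gamma/\sqrt N,$$
which is the stated bound.

For the SQ version, query each coordinate of $G/\Gamma$ at $w_t$ with tolerance $\tau\le d^{-1/2}$, and update with the resulting estimate of $\mathbb EG$. The estimate has norm at most $2\Gamma$ and error at most $\Gamma\tau\sqrt d$. The same calculation bounds the expected disagreement by $\epsilon+3R\Gamma/\sqrt N+2R\Gamma\tau\sqrt d$, using $Nd$ queries. ∎

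For Theorem 4.4, let $Y_a$ be the law of $n$ independent signs of mean $a$. Call a law *positive* if it is a mixture of the laws $Y_a$ with $a\in[\beta,1]$. These are the label distributions available at an instance whose true label is $+1$. The next lemma hides an $\epsilon_n$ fraction of negative sources among positive ones.

**Lemma B.1.** *There is a positive law $Y_+$ such that $qY_{-\beta}+(1-q)Y_+$ is positive for every $q\in[0,\epsilon_n]$.*

*Proof.* Define $\beta=a_0<\dots<a_n=1$ by $\omega(a_j)=\cos(j\pi/n)$. The point $-\beta$ lies to the left of these nodes. Lagrange interpolation therefore gives weights $\mu_j>0$ such that
$$f(-\beta)=\sum_{j=0}^n(-1)^j\mu_jf(a_j)$$
for all polynomials $f$ of degree at most $n$. Take $f=1$ and $f=T_n\circ\omega$, and use (2). This shows that the even-indexed weights sum to $1/\epsilon_n$ and the odd-indexed weights sum to $1/\epsilon_n-1$.

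Every probability under $Y_a$ is a polynomial in $a$ of degree at most $n$. Thus
$$\epsilon_nY_{-\beta}+\epsilon_n\sum_{j\text{ odd}}\mu_jY_{a_j}=\epsilon_n\sum_{j\text{ even}}\mu_jY_{a_j}.$$
Let $Y_+$ be the normalized sum over odd $j$. The claim holds at $q=0$ and at $q=\epsilon_n$, and by convexity it holds in between. ∎

The next lemma uses a periodic union of intervals, as do Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). We need a version on a fixed finite cube in order to obtain a margin. For $\zeta$ uniform on $\{\pm1\}^k$, write $U=k^{-1/2}\sum_j\zeta_j$.

**Lemma B.2.** *Let $0<p<\epsilon<1$ and $\delta>0$. There is a constant $A$ such that, for every $\ell\ge1$, there exist an integer $k$, a union $S$ of $J\le A\sqrt\ell$ intervals, and a function $q:\{\pm1\}^k\to[0,1]$ satisfying:*

1. *$q=1$ when $U\in S$, and $q\le\epsilon$ otherwise;*
2. *$|\mathbb P(U\in S)-p|\le\delta$;*
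3. *the Fourier coefficients $\hat q(I)$ vanish for $1\le|I|\le\ell$.*

*Proof.* Let $X$ be a standard Gaussian variable with density $\varphi$. Put $\rho=(\epsilon-p)/2$ and $\bar q=p+(1-p)\rho$. Choose $L>0$ with $\mathbb P(|X|>L)\le\delta/3$. Choose $\kappa\in(0,\delta/3]$ with $\kappa<\rho(1-p-\kappa)$.

With $C_0$ from Lemma D.1, divide $[-L,L)$ into
$$J=\big\lceil2L(C_0\sqrt\ell+L)/\kappa\big\rceil$$
equal cells. Let $S$ consist of the first $p$ fraction of each cell. Define $q_0=1$ on $S$, $q_0=\rho$ on the rest of $[-L,L)$, and $q_0=\bar q$ elsewhere.

Suppose that $|\chi|\le1$, that $\chi$ vanishes outside $[-L,L)$, and that $\chi$ integrates to zero on each cell. Let $f$ be a polynomial of degree at most $\ell$, and let $F$ be either $f\varphi$ or $|f|\varphi$. On each cell, subtract from $F$ its value at the left endpoint. Together with Lemma D.1, this gives
$$\Big|\int\chi F\Big|\le\frac{2L}J\int_{-L}^L|F'|\le\frac{2L}J\big(C_0\sqrt\ell+L\big)\,\mathbb E|f(X)|\le\kappa\,\mathbb E|f(X)|.$$

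Apply this to $\chi=q_0-\bar q$ and to $\chi=\mathbf 1_S-p\mathbf 1_{[-L,L)}$. We obtain
$$\big|\mathbb E[(q_0(X)-\bar q)f(X)]\big|\le\kappa\,\mathbb E|f(X)|,\qquad \mathbb E\big[|f(X)|\mathbf 1\{X\notin S\}\big]\ge(1-p-\kappa)\,\mathbb E|f(X)|.$$
Taking $f=1$ with the second choice of $\chi$ also gives $|\mathbb P(X\in S)-p|\le2\delta/3$. By the choice of $\kappa$, every nonzero $f$ of degree at most $\ell$ satisfies
$$\big|\mathbb E[(q_0(X)-\bar q)f(X)]\big|<\rho\,\mathbb E\big[|f(X)|\mathbf 1\{X\notin S\}\big].\tag{4}$$

Now replace $X$ by $U$ and let $k\to\infty$. Each moment of $U$ is bounded uniformly in $k$, and the integrands have finitely many discontinuities. By the central limit theorem, both sides of (4) converge to their Gaussian values. They are also Lipschitz in the coefficients of $f$, uniformly in $k$. The convergence is therefore uniform on the unit sphere of coefficient vectors. Hence, for large $k$, (4) holds with $U$ in place of $X$, and so does property 2.

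By the Hahn–Banach theorem, the functional $f\mapsto\mathbb E[(q_0(U)-\bar q)f(U)]$ extends to all functions on the finite range of $U$, still dominated by $\rho\,\mathbb E[|f(U)|\mathbf 1\{U\notin S\}]$. The extension has the form $f\mapsto\mathbb E[e(U)f(U)]$, where $|e|\le\rho$ and $e=0$ on $S$.

Set $q=q_0(U)-e(U)$. Off $S$ we have $\rho\le q_0\le p+\rho$, which gives $0\le q\le\epsilon$ and hence property 1. Moreover, $q-\bar q$ is orthogonal to every polynomial in $U$ of degree at most $\ell$. Since $q$ is a function of $U$, Lemma D.2 gives property 3. ∎

**Proof of Theorem 4.4.** We may assume that $\delta<\min\{\epsilon_n,1/2\}$. Apply Lemma B.2 with $\epsilon=\epsilon_n$, $p=\min\{\epsilon_n,1/2\}-\delta/3$, and accuracy $\delta/3$. Since $J\le A\sqrt\ell$, we can fix $\ell$ with $\ell/(6J)\ge2C+1$. The objects $k,J,S,q$ do not depend on $d$.

We hide the $k$ relevant bits by the pattern matrix construction of Sherstov (2011). Let $D$ be the largest integer with $(kD+1)^{2J}\le d$. For large $d$, we have $D\ge d^{1/(3J)}$. Let $v$ be uniform on $\{\pm1\}^{k\times D}$. The key $s$ consists of independent uniform indices $i_j\in[D]$ and signs $\sigma_j$, for $j\in[k]$. Put $\zeta_j=\sigma_jv_{j,i_j}$. The true label is $-1$ exactly when $U\in S$.

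*The margin.* Let $x(v)$ list all multilinear monomials in $v$ of degree at most $2J$, scaled to unit norm and padded with zeros to dimension $d$. Along the finite range of $U$, the true label changes sign at most $2J$ times. Hence it is the sign of $f(U)$ for some polynomial $f$ of degree at most $2J$ with $|f(U)|\ge1$.

By Parseval's identity, the coefficient vector of $f(U)$, as a multilinear polynomial in $v$, has norm $c_1=(\mathbb Ef(U)^2)^{1/2}$. This number does not depend on $d$ or $s$. The margin is therefore at least $1/(c_1\sqrt d)$, which exceeds $1/d$ for large $d$.

*The sources.* Each source is a point mass at $x(v)$. If $U\in S$, take $a=\beta$. Otherwise, use Lemma B.1 to draw $a$ so that the labels have law
$$q(\zeta)Y_{-\beta}+(1-q(\zeta))Y_+.$$
Since $q=1$ when $U\in S$, this formula gives the law of the labels for every $v$. It defines $\Pi_s$. Let $\Pi_0$ be obtained by replacing $q(\zeta)$ with its mean $\bar q$.

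*The queries.* Given a query $\phi$, let $\psi(v)=Y_{-\beta}[\phi(v,\cdot)]-Y_+[\phi(v,\cdot)]$, so that $|\psi|\le2$. Then
$$\Pi_s[\phi]-\Pi_0[\phi]=\sum_{|I|>\ell}\hat q(I)\Big(\prod_{j\in I}\sigma_j\Big)\hat\psi\big(\{(j,i_j):j\in I\}\big).$$
After squaring, averaging over the signs removes the cross terms. For fixed $I$, the $D^{|I|}$ choices of indices give distinct Fourier coefficients of $\psi$. By Parseval's identity,
$$\mathbb E_s\big(\Pi_s[\phi]-\Pi_0[\phi]\big)^2\le\sum_{|I|>\ell}\hat q(I)^2\cdot4D^{-|I|}\le4D^{-\ell}.$$
Thus Lemma 3.1 applies with $\Delta=2d^{-2C-1}$. Except with probability $2/d$, the learner outputs a classifier $h_0$ that is independent of $s$.

For each fixed $v$, the random signs make $\zeta$ uniform. The true label is thus negative with probability $p'=\mathbb P(U\in S)$, which lies in $[p-\delta/3,1/2]$. Hence $\mathbb E\,\mathrm{dis}_{\Pi_s}(h_0)\ge p'$. Averaged over keys, the learner's expected disagreement is at least
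$$\min\{\epsilon_n,1/2\}-2\delta/3-2/d.$$
Some key attains this average, which proves the theorem for large $d$. ∎

## C Missing proofs from Section 5

**Proof of Lemma 5.2.** We use a collision argument of the kind applied to subset sums by Impagliazzo and Naor (1996). Let $G$ be the $n\times K$ matrix whose rows are the vectors $g$.

Condition on the $n$ pairs $(u,u')$. The labels then agree under the two laws. The vectors of values $g_0$ differ by at most one in each coordinate, and we change these coordinates one at a time. By the triangle inequality, it suffices to show that, for every $i$ and every $\psi$ with $|\psi|\le1$,
$$\mathbb E_b\Big|\mathbb E_G\big[\psi(G,Gb+e_i)-\psi(G,Gb)\big]\Big|\le\sqrt{2W^n2^{-K}}+2\sqrt{K/Q}.\tag{5}$$

Let $\mu(b)=\pm2^{-K}$ have the sign of the inner expectation. This sign does not depend on $G$. The left side of (5) equals
$$\mathbb E_G\sum_b\mu(b)\big[\psi(G,Gb+e_i)-\psi(G,Gb)\big].$$

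Fix all rows except row $i$, and call that row $g$. The inner products of $b$ with the fixed rows partition $\{0,1\}^K$ into at most $W^{n-1}$ cells. For a cell $\mathcal C$ and an integer $z$, define
$$D_{\mathcal C}(z)=\sum_{b\in\mathcal C}\mu(b)\big(\mathbf 1\{\langle b,g\rangle+1=z\}-\mathbf 1\{\langle b,g\rangle=z\}\big).$$
This function is supported on $\{0,\dots,W-1\}$. Given the fixed rows, the expression to be bounded is therefore at most
$$\sum_{\mathcal C}\mathbb E_g\|D_{\mathcal C}\|_1\le\sqrt W\sum_{\mathcal C}\big(\mathbb E_g\|D_{\mathcal C}\|_2^2\big)^{1/2}.\tag{6}$$

Let $\pi_{b,b'}$ be the probability mass function of $\langle b-b',g\rangle$. Expanding the square gives
$$\mathbb E_g\|D_{\mathcal C}\|_2^2=\sum_{b,b'\in\mathcal C}\mu(b)\mu(b')\big(2\pi_{b,b'}(0)-\pi_{b,b'}(1)-\pi_{b,b'}(-1)\big).$$
If $b=b'$, the last factor equals $2$. If $b\ne b'$, then $\pi_{b,b'}$ is a mixture of translates of the triangular mass function $z\mapsto(Q-|z|)_+/Q^2$. All second differences of this function have absolute value at most $2/Q^2$. Hence
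$$\mathbb E_g\|D_{\mathcal C}\|_2^2\le2\cdot4^{-K}\big(|\mathcal C|+|\mathcal C|^2/Q^2\big).$$

We have $\sum_{\mathcal C}|\mathcal C|=2^K$, and $\sum_{\mathcal C}\sqrt{|\mathcal C|}\le\sqrt{W^{n-1}2^K}$ by Cauchy–Schwarz. So (6) is at most
$$\sqrt{2W}\Big(\sqrt{W^{n-1}2^{-K}}+1/Q\Big).$$
Since $W=2KQ$, this is the right side of (5). ∎

**Proof of Lemma 5.3.** Replace the bits $b_j(s,v)$ by independent uniform bits, one at a time. At step $j$, fix all keys other than $s_j$, and average $\psi$ over all other tags and bits. This gives a function $\bar\psi(v_j,b_j)\in[-1,1]$ that does not depend on $s_j$. The change at this step is
$$\mathbb E_{v_j}\Big[\frac{\bar\psi(v_j,0)-\bar\psi(v_j,1)}2\,(-1)^{\langle s_j,v_j\rangle}\Big].$$
By Parseval's identity, its mean square over $s_j$ is at most $2^{-m}$. Its mean absolute value is thus at most $2^{-m/2}$. Summing over the $K$ steps proves the lemma. ∎

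**Proof of Theorem 5.1.** Let $H_2$ be the binary entropy function. Choose $\alpha\in(0,1/10]$ with
$$H_2(5\alpha)+2\alpha^2\le\frac1{17C}.$$
This permits $\alpha=\Omega(1/(C\log C))$. Set
$$m=\lceil16C\log_2d\rceil,\qquad r=\lceil\alpha m\rceil,\qquad K=\lceil2^{\alpha^2m}\rceil,\qquad Q=2^m,\qquad c=8C\alpha^2.$$
Then $n\le d^c\le\sqrt K$. All estimates below hold once $d$ is large enough in terms of $C$.

*The problems are admissible.* Since $4r+2\le5\alpha m$, the number of features in (1) is at most
$$1+2K\cdot2^{H_2(5\alpha)m}\le2^{m/(17C)}\le d.$$
We pad with zeros to dimension $d$. Every feature is a nonnegative integer below $W\le2^{2m}$, so it has $O(C\log d)$ bits.

For every key, $t_j$ is binomial with parameters $\|s_j\|_1\le m$ and $1/2$. By Hoeffding's inequality, the fraction of noisy sources is at most
$$2Ke^{-2\alpha^2m}\le1/K\le d^{-c}.$$
The first inequality uses $K^2\le4\cdot4^{\alpha^2m}$ and $e^2>4$.

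*Queries are uninformative.* Let $s$ be uniform. Define $\Pi_0$ by drawing $v$ and $b$ independently and uniformly, and drawing the rest of the dataset from $A'_b$. For a query $\phi$, let $\phi_v$ be its restriction to datasets with tag $v$. Then
$$\Pi_s[\phi]=\mathbb E_vA'_{b(s,v)}[\phi_v]+\mathbb E_v\Big[\mathbf 1\{v\text{ is fair}\}\big(A_{b(s,v)}[\phi_v]-A'_{b(s,v)}[\phi_v]\big)\Big].$$

Apply Lemma 5.3 with $\psi(v,b)=A'_b[\phi_v]$. It shows that the first term differs from $\Pi_0[\phi]$ by at most $K2^{-m/2}$ in mean absolute value over $s$.

For the second term, move the absolute value inside $\mathbb E_v$, drop the indicator, and average over $s$ first. If every $v_j$ is nonzero, then $b(s,v)$ is uniform and Lemma 5.2 applies. The remaining tags have probability at most $K2^{-m}$. Altogether,
$$\mathbb E_s\big|\Pi_s[\phi]-\Pi_0[\phi]\big|\le K2^{-m/2}+2K2^{-m}+n\sqrt{2W^n2^{-K}}+2n\sqrt{K/Q}.$$
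Since $K$ is exponential in $m$, we have $W^n2^{-K}\le2^{2m\sqrt K-K}\le2^{-m}$. The right side is therefore at most
$$7K2^{-m/2}\le2^{-m/4}\le d^{-4C}=:\Delta.$$

*The error.* Under $\Pi_0$, the label $y_1$ is independent of $x_1$ and equals $-1$ with probability $\eta<1/2$. So every classifier has error at least $\eta$ under $\Pi_0$.

For a fixed $h$, the function $\mathbf 1\{h(x_1)\ne y_1\}$ is a query. Thus $\mathbb E_s\,\mathrm{er}_{\Pi_s}(h)\ge\eta-\Delta$, and the same holds for a random classifier independent of $s$. Lemma 3.1 now gives
$$\mathbb E_s\,\mathbb E\,\mathrm{er}_{\Pi_s}(\hat h)\ge\eta-\Delta-d^{2C}\Delta\ge\eta-d^{-C}.$$
Some key attains this average. ∎

## D Technical lemmas

**Lemma D.1 (Weighted Markov–Bernstein inequality; Freud, 1977).** *There is an absolute constant $C_0$ such that every real polynomial $f$ of degree at most $\ell$ satisfies*
$$\int_{\mathbb R}|f'(t)|e^{-t^2/2}\,dt\le C_0\sqrt\ell\int_{\mathbb R}|f(t)|e^{-t^2/2}\,dt.$$

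**Lemma D.2 (Symmetrization; Minsky and Papert, 1969).** *Let $\zeta$ be uniform on $\{\pm1\}^k$, and let $I\subseteq[k]$. Then $\mathbb E\big[\prod_{j\in I}\zeta_j\,\big|\,\sum_j\zeta_j\big]$ is a polynomial of degree at most $|I|$ in $\sum_j\zeta_j$.*
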